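# The Price of Unbiasedness in Sparse + Low-rank Attention Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scatterbrain (Chen et al., 2021) estimates an attention matrix with random features and corrects the entries selected by a locality sensitive hash. Its main guarantee is that the estimate is unbiased. We ask what this guarantee costs, and answer exactly for the class of data-oblivious estimators to which Scatterbrain belongs.

Consider attention on $n$ tokens with shared unit-norm queries and keys, in the worst case over inputs, dimensions and temperatures. To reach small relative Frobenius error, the optimal number of parameters per row is $n^{1-o(1)}$ if the features are unbiased, as in Scatterbrain. It is $n^{0.8245\ldots+o(1)}$ if only the final estimate must be unbiased, where $0.8245\ldots=2-\frac3\pi\arccos\frac13$. It is $n^{1/\sqrt2+o(1)}$ if bias is allowed.

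In each case we determine the whole trade-off between sparsity and rank. With bias allowed, it is a quarter circle on the logarithmic scale. As an application, every shared query–key softmax matrix has an accurate sparse + low-rank approximation that can be computed in time $O(dn^{1.71})$, at any temperature.

## 1 Introduction

Attention on $n$ tokens involves an $n\times n$ matrix, and efficient Transformers try to avoid forming it. Reformer [14] keeps the large entries, which it finds by locality sensitive hashing (LSH). Performer [8] replaces the matrix by a product of random features. Scatterbrain [7] starts from Performer's estimate and overwrites it on the pairs found by LSH. Chen et al. prove that the result is unbiased, and that the variance of an entry is multiplied by the probability that LSH misses it.

In this design, the features are required to be correct on average even on the entries that will be overwritten. That requirement looks harmless, but those entries are the largest ones, and they set the noise level of the features everywhere else. This raises three questions. (i) Can the sparse part reduce the number of unbiased features needed in the worst case? (ii) How much is gained by using biased features and letting the sparse part remove the bias? (iii) How much more is gained by giving up unbiasedness?

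We answer all three with matching upper and lower bounds.

| Requirement | Optimal parameters per row |
|---|---|
| Unbiased features (Scatterbrain) | $n^{1-o(1)}$ |
| Unbiased estimate | $n^{2-\frac3\pi\arccos\frac13+o(1)}\approx n^{0.825}$ |
| None | $n^{1/\sqrt2+o(1)}\approx n^{0.707}$ |

- In Section 3, we characterize the achievable pairs of sparsity and rank in each class. The hard inputs are clustered sequences like those of [7], but with clusters of polynomial size.
- In Section 4, we give optimal estimators. Their features come from a signed mixture of temperatures, chosen to be accurate only on the entries that the sparse part leaves behind. We then derive a subquadratic algorithm for the normalized softmax matrix.

## 2 Problem Setting and Related Work

**Problem Formulation:** Let $Q\in\mathbb R^{n\times d}$ have unit rows $q_1,\dots,q_n$, and let $\beta>0$ be the inverse temperature. As in the generative model of [7], queries and keys are shared. After scaling by $e^{-\beta}$, the unnormalized attention matrix is
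$$M_{ij}=M(q_i,q_j),\qquad M(q,k)=e^{\beta(q^\top k-1)}=e^{-\beta\|q-k\|^2/2}.$$
Thus $n\le\|M\|_F^2\le n^2$. We call the input *$\tau$-admissible* if $\|M\|_F^2\le n^{1+\tau}$. The quantity $n^\tau$ is an effective number of keys per query, so $\tau$ plays the role that entropy plays in [7].

**Definition 1.** An *oblivious estimator* of rank $r$ has two independent random components:

1. feature maps $\phi,\psi:S^{d-1}\to\mathbb R^r$, whose joint law does not depend on the input;
2. a mask $\Omega\subseteq[n]^2$ with $\Pr[(i,j)\in\Omega]=p(q_i^\top q_j)$ for $i\ne j$, where $p$ is nondecreasing.

Outside $\Omega$ it outputs $\hat M_{ij}=L(q_i,q_j):=\phi(q_i)^\top\psi(q_j)$. On $\Omega$ its output is arbitrary. The estimator may depend on $n,d,\beta,\tau$. It is *unbiased* if $\mathbb E\hat M=M$ on every admissible input. It has *unbiased features* if $\mathbb EL(q,k)=M(q,k)$ for all $q,k$.

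Scatterbrain is an oblivious estimator with unbiased features, for any hash family whose collision probability is a nondecreasing function of the inner product. The definition also allows an ideal hash that returns exactly the entries above a threshold.

**Lower Bounds for Random Features:** The closest lower bound is due to Otsuka et al. [17]. Using the nuclear norm, they determine the worst-case variance of unbiased features for the exponential kernel, with no sparse part. They suggest computing selected entries exactly as a remedy. We show that selection by similarity does not improve the worst-case rank exponent unless the features are biased.

**Subquadratic Attention:** Polynomial methods [1, 3] give almost linear time at high temperature. Later algorithms allow any temperature in constant dimension [11], or combine exact and polynomial parts for sub-Gaussian inputs [2]. The hardness results in [3, 11] concern much smaller errors than ours. Methods based on kernel density estimation [13, 20] approximate products of the matrix with vectors, under sparsity or stable-rank conditions. Our upper bounds approximate the matrix itself, for every shared query–key input, temperature and dimension.

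**Origins of the Techniques:** Changing a kernel on near pairs to simplify its far field goes back to Ewald summation [9]. Alman and Williams [4] use a low-rank matrix that is accurate only on typical entries and repair the rest. Our features are random Fourier features [18] for a signed measure, as in [15]. We choose the measure by classical methods of weighted potential theory and rational approximation [10, 19]. Testing on correlated points of the cube follows the LSH lower bound of [16].

## 3 Characterization of the Optimal Sparsity–Rank Trade-off

### 3.1 Three Curves

For $0<A<1/\sqrt2$, put $s=\sqrt{1-2A^2}$ and define
$$\theta(A)=\frac4\pi\Big(A\arctan\frac sA-\arctan s\Big),\qquad X(A)=2-2A+\theta(A).$$
Differentiating gives $\theta'(A)=\frac4\pi\arctan(s/A)$, which decreases from $2$ to $0$. So $\theta$ increases from $-1$ to $0$, while $X$ decreases from $1$ to $2-\sqrt2$.

To each class of oblivious estimators we attach a curve $h$ on $(0,1)$.

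- **Unbiased features:** $h_{\rm feat}(x)=1$.
- **Unbiased estimators:** $h_{\rm unb}(x)=1$ for $x\le2-\sqrt2$, and $h_{\rm unb}(X(A))=1+\theta(A)$.
- **All estimators:** $h_{\rm all}(x)=\sqrt{1-x^2}$.

All three curves are continuous and concave. For $h_{\rm unb}$, this follows because its slope is $\theta'/(\theta'-2)$.

**Theorem 1.** *Fix $0<\tau<\kappa<1$ and $\rho>0$, and put*
$$x=\frac{\kappa-\tau}{1-\tau},\qquad y=\frac{\rho}{1-\tau}.$$
*Fix one of the three classes, with curve $h$. Consider estimators in that class that have rank at most $n^\rho$ and satisfy $\mathbb E|\Omega|\le n^{1+\kappa}$ on every $\tau$-admissible input.*

1. ***Above the curve.** If $y>h(x)$, there is $c>0$ such that, for all large $n$ and all $d,\beta$, some such estimator has $\mathbb E\|\hat M-M\|_F^2\le n^{-c}\,n^{1+\tau}$ on every $\tau$-admissible input.*
2. ***Below the curve.** If $y<h(x)$, fix any $\epsilon\in(0,1)$. For all large $n$, all $\beta\ge\log^3n$ and all $d\ge\beta^2\log^2n$, every such estimator has $\mathbb E\|\hat M-M\|_F^2>\epsilon^2n^{1+\tau}$ on some $\tau$-admissible input.*

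The transition is abrupt. Above the curve the relative error is polynomially small. Below it, the worst-case error is asymptotically no better than that of the zero matrix.

The *budget exponent* of a class is the infimum of those $\kappa$ for which sparsity and rank $n^\kappa$ achieve the guarantee of part 1 for every $\tau\in(0,1)$.

**Corollary 2.** *The budget exponents of the three classes are $1$, $\;2-\frac3\pi\arccos\frac13$ and $1/\sqrt2$, respectively.*

*Proof.* By concavity, $h(x)/(1-x)$ is nondecreasing. Hence the critical rank exponent $(1-\tau)h(x)=(1-\kappa)h(x)/(1-x)$ is largest as $\tau\to0$, where it tends to $h(\kappa)$. For $\tau\ge\kappa>1/2$, ordinary random Fourier features of rank $\sqrt n$ suffice. So the budget exponent solves $h(\kappa)=\kappa$, and equals $1$ for $h_{\rm feat}$.

For $h_{\rm unb}$, the equation $X(A)=1+\theta(A)$ gives $A=\frac12$. The exponent is then $1+\theta(\frac12)=\frac6\pi\arctan\sqrt2-1=2-\frac3\pi\arccos\frac13$. ∎

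### 3.2 How the Curves Arise

Throughout, let $N=n^{1-\tau}$ and $\ell=\log N$. The *depth* of a pair $(q,k)$ is $u=\beta\|q-k\|^2/\ell$, so its attention entry is
$$F(u)=N^{-u/2}.$$
We write $\bar u=\min(u,1)$.

An admissible input can have about $n^\tau N^{\bar u}$ entries of depth $u$ in each row. The mask can therefore cover all depths below $x$, but only a fraction $N^{x-\bar u}$ of the entries of depth $u>x$. On those entries the squared error must be at most about $N^{-\bar u}$.

We show that the mean of the low-rank part at depth $u$ is essentially an analytic function $f(u)$ on the right half-plane, bounded there by $O(\sqrt{r/N})$. Minimizing the rank then amounts to minimizing $\sup|f|$, subject to $f$ being close to $F$ on $[x,\infty)$.

The three classes differ in how close it must be. Unbiased features force $f=F$, and $F(0)=1$. An unbiased estimator allows a squared bias of $N^{x-2\bar u}$, which is what the mask can remove. A general estimator allows $N^{-\bar u}$. Appendix A.3 makes this argument rigorous.

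## 4 Optimal Estimators from Signed Mixtures of Temperatures

### 4.1 The Challenge of Reducing Feature Noise

Random Fourier features for $F$ have variance about $1/r$ on distant pairs, whereas we need variance below $1/N$. We instead estimate
$$f(u)=\int_0^\infty e^{-tu}\,d\sigma(t)$$
for a signed measure $\sigma$. The variance then scales with $\|\sigma\|^2$, where $\|\sigma\|$ is the total variation. The following lemma, proved in Appendix A.2, shows that $\|\sigma\|$ can be polynomially small.

**Lemma 3.** *Fix $x\in(0,1)$ and $y>h_{\rm all}(x)$. There is $c>0$ such that, for all large $N$, some $\sigma$ satisfies $\|\sigma\|^2\le N^{y-1-c}$ and*
$$|f(u)-F(u)|^2\le N^{-\bar u-c}\qquad(u\ge x).\tag{1}$$
*If $y>h_{\rm unb}(x)$, then (1) can be replaced by*
$$|f(u)-F(u)|^2\le N^{x-2\bar u-c}\qquad(u\ge x).\tag{2}$$

### 4.2 Algorithm Description

1. **Low-rank part.** Let $m=\lfloor N^y/2\rfloor$. Independently for $l=1,\dots,m$, draw $t_l\sim|\sigma|/\|\sigma\|$ and then $\omega_l\sim\mathcal N(0,(2\beta t_l/\ell)I_d)$. Let $\varsigma_l$ be the sign of $\sigma$ at $t_l$, and put
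$$L(q,k)=\frac{\|\sigma\|}{m}\sum_{l=1}^m\varsigma_l\cos\big(\omega_l^\top(q-k)\big).$$
This has rank at most $2m$, mean $f(u)$, and variance at most $\|\sigma\|^2/m$.
2. **Sparse part.** On pairs of depth $u<x$, replace $L$ by the exact entry.
3. **Debiasing (unbiased version only).** Select each remaining pair independently with probability $p_u=N^{x-\bar u}$. If it is selected, add $(F(u)-f(u))/p_u$ to its estimate.

Step 3 is a Horvitz–Thompson correction [12]. It subtracts the mean $f(u)$ of the features rather than their realized value, so it does not amplify their noise.

### 4.3 Analysis

**Accuracy.** We prove part 1 of Theorem 1. The variance of the features is $O(N^{-1-c})$. Without step 3, the squared bias is bounded by (1). With step 3 there is no bias, and by (2) the added variance is at most $|F-f|^2/p_u\le N^{-\bar u-c}$. In both cases,
$$\mathbb E(\hat M_{ij}-M_{ij})^2=O(N^{-c})\,(M_{ij}^2+1/N).$$
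On an admissible input, $\sum_{ij}(M_{ij}^2+1/N)\le2n^{1+\tau}$, which gives the error bound.

A pair is masked with probability at most $N^x(M_{ij}^2+1/N)$, so $\mathbb E|\Omega|\le2n^{1+\kappa}$. Since $h$ is continuous, we can remove the factor $2$ by decreasing $x$ slightly. For unbiased features and $y>1$, take $\sigma$ to be the unit mass at $\ell/2$, so that $f=F$. ∎

**Efficiency.** The biased estimator can be computed quickly, applied row by row without knowing $\tau$, and normalized. We count arithmetic operations and Gaussian samples. The numbers $t_l$ and $\varsigma_l$ do not depend on the input and are treated as precomputed.

**Theorem 4.** *For every $\delta>0$ there is $c>0$ with the following property. Let $\kappa=1/\sqrt2$. Given any $Q$ with unit rows and any $\beta>0$, let $P=\mathrm{softmax}(\beta QQ^\top)$. With probability $1-o(1)$, one can compute in time $O(dn^{1+\kappa+\delta})$ a matrix $S$ with $O(n^{\kappa+\delta})$ nonzeros per row, and the factors of a matrix $L$ of rank $O(n^{\kappa+\delta})$, such that every row satisfies*
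$$\|(S+L-P)_i\|_2\le n^{-c}\|P_i\|_2 .$$
*With $\kappa=2/\sqrt5$, the same holds with the guarantee $\|(S+L-P)_i\|_1\le n^{-c}$.*

The $\ell_1$ guarantee bounds every entry of the output error by $n^{-c}\max_{ij}|V_{ij}|$, simultaneously for all value matrices $V$. The proof is in Appendix A.4.

## 5 Discussion

**Limitations.** Our lower bounds concern the unnormalized matrix and the estimators of Definition 1. They do not cover features fitted to the input, masks that depend on the realized features, or division by estimated row sums. The results are asymptotic, the constant $c$ is small near the curves, and we report no experiments. Our features are signed, so individual estimates can be negative.

**Discussion and future work.** For oblivious estimators, the sparse part improves the worst-case rank exponent only when the features are designed with it in mind. Unbiasedness can be retained, and it raises the budget exponent from $0.707$ to $0.825$. It remains open whether data-dependent features, or randomness shared between the hash and the features, can go below $1/\sqrt2$.

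## References

1. A. Aggarwal, J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
2. M. Aliakbarpour, V. Braverman, J. Yin, H. Zhang. Support basis: Fast attention beyond bounded entries. arXiv:2510.01643.
3. J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
4. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
5. A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.
6. M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
7. B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, C. Ré. Scatterbrain: Unifying sparse and low-rank attention approximation. NeurIPS 2021.
8. K. Choromanski et al. Rethinking attention with Performers. ICLR 2021.
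9. P. P. Ewald. Die Berechnung optischer und elektrostatischer Gitterpotentiale. Annalen der Physik, 1921.
10. A. A. Gonchar, E. A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. Math. USSR-Sbornik, 1989.
11. S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
12. D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.
13. P. Indyk, M. Kapralov, K. Sheth, T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. arXiv:2507.23539.
14. N. Kitaev, Ł. Kaiser, A. Levskaya. Reformer: The efficient Transformer. ICLR 2020.
15. F. Liu, X. Huang, Y. Chen, J. Suykens. Fast learning in reproducing kernel Kreĭn spaces via signed measures. AISTATS 2021.
16. R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). ACM TOCT, 2014.
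17. H. Otsuka, D. Chijiwa, D. Fujiki, S. Takeuchi, M. Motomura. Can we linearize Transformers without training? An analysis of random feature approximation for attention maps. arXiv:2612.18631.
18. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.
19. E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
20. A. Zandieh, I. Han, M. Daliri, A. Karbasi. KDEformer: Accelerating Transformers via kernel density estimation. ICML 2023.

## Appendix A: Proofs

Implicit constants may depend on the fixed exponents, but not on $n,d,\beta$ or the estimator.

### A.1 An Extremal Potential

One function governs both the upper and the lower bounds. Fix $A\in(0,1)$ and put $R=\sqrt{1-A^2}$. For $\operatorname{Re}u\ge0$, define
$$G(u)=\int_R^\infty\log\Big|\frac{w+u}{w-u}\Big|\,\nu(w)\,dw,\qquad \nu(w)=\frac1{\pi^2}\log\left|\frac{\sqrt{w^2-R^2}+A}{\sqrt{w^2-R^2}-A}\right|\ge0 .$$
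Let $D=\{\operatorname{Re}u>0\}\setminus[R,\infty)$.

**Lemma 5.** *The function $G$ is continuous, harmonic in $D$, and zero on the imaginary axis, with $0\le G\le A$. For real $u>0$, $G(u+it)$ is strictly decreasing in $|t|$. Moreover,*
$$G(u)=A-1+\bar u\quad(u\ge R),\qquad G(u)>A-1+u\quad(0<u<R).\tag{3}$$
*On $(0,R)$ we have $0<G'<1$ and $G''>0$.*

*Proof.* The density $\nu$ lies in $L^2$, and the kernel depends continuously on $u$ as an element of $L^2(dw)$. So $G$ is continuous. Harmonicity, nonnegativity, the boundary values and the monotonicity in $|t|$ are inherited from the kernel.

For $0<u<R$, put $Y=\sqrt{R^2-u^2}$. Differentiating and substituting $v=\sqrt{w^2-R^2}$ gives
$$G'(u)=\frac1{\pi^2}\int_{\mathbb R}\frac{v}{v^2+Y^2}\log\Big|\frac{v+A}{v-A}\Big|\,dv=\frac2\pi\arctan\frac AY.\tag{4}$$
For the last step, $\log\frac{v+A}{v-A}$ is analytic in the upper half-plane and is $O(1/|v|)$ at infinity, so we take the residue at $iY$. This proves the claims about $G'$ and $G''$.

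Integrating from $G(0)=0$, we obtain
$$G(u)=\frac2\pi\Big(u\arctan\frac AY+A\arctan\frac uY-\arctan\frac{Au}Y\Big),\tag{5}$$
as differentiation confirms. Hence $G(R)=A-1+R$. Together with $G'<1$, this gives the inequality in (3).

By analytic continuation of (4), the horizontal derivative of $G$ throughout $D$ is $\frac2\pi\operatorname{Re}\arctan(A/Y)$, where $\operatorname{Re}Y>0$. As $u$ approaches $(R,1)$, the ratio $A/Y$ approaches an imaginary number of modulus greater than $1$, so this derivative tends to $1$. As $u$ approaches $(1,\infty)$, the modulus is less than $1$ and the derivative tends to $0$. This proves the equality in (3). Finally, $G(u)\le G(\operatorname{Re}u)\le A$. ∎

Suppose $A<1/\sqrt2$. By (4), the function $2G(u)-u$ has its unique minimum on $[0,R]$ at $s=\sqrt{1-2A^2}$, where $Y=A$. By (5),
$$2G(s)-s=\theta(A).\tag{6}$$
Using (3) at $s$, and comparing the minimum with the value at $R$, we get $2A-2+s<\theta(A)<2A-2+R$. Equivalently,
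$$s<X(A)<R.\tag{7}$$

### A.2 Constructing the Mixtures

**Lemma 6.** *Fix $A\in(0,1)$, $\lambda\ge1$, $s\in(0,R]$ and $\eta\in(0,1)$, and put $\vartheta=\lambda G(s)-s$. For all large $N$, some $\sigma$ satisfies $\|\sigma\|^2\le N^{\vartheta+\eta}$ and*
$$|f(u)-F(u)|^2\le N^{\vartheta-\lambda G(u)+\eta}\qquad(u\ge s+\eta).$$

*Proof.* Put $\delta=\eta/4$.

**Discretization.** We claim that there are finitely many points $w_j>R$ and weights $m_j>0$, independent of $N$, such that $\tilde G(u)=\sum_jm_j\log|\frac{w_j+u}{w_j-u}|$ satisfies
$$\tilde G\ge\lambda G-\delta\ \text{ on }[0,\lambda/\delta],\qquad\tilde G(s)\le\lambda G(s)+\delta .$$
To see this, restrict $\nu$ to $[R+1/T,T]$ and truncate the kernel at height $T$. By Dini's theorem, the resulting potentials increase to $G$ uniformly on $[0,\lambda/\delta]$ as $T\to\infty$. Fix a large $T$ and approximate the restriction of $\lambda\nu$ by point masses. The truncated kernel is uniformly continuous, and removing the truncation only increases the potential. This gives the first inequality. The untruncated kernel at $u=s$ is continuous on $[R+1/T,T]$, which gives the second.

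**Interpolation.** Define
$$B(u)=\prod_j\Big(\frac{w_j-u}{w_j+u}\Big)^{\lceil m_j\ell/2\rceil},\qquad F_0(u)=N^{-(1-\delta)u/2},\qquad\gamma=\frac{F_0(s)}{B(s)} .$$
Then $|B|^2\le N^{-\tilde G}\le1$ on the right half-plane, and $\gamma^2=O(N^{\vartheta+2\delta})$. Let $\Pi$ be the sum of the principal parts of $F_0/B$ at the points $w_j$, and put $f_0=B\Pi$.

Let $\Gamma$ be the boundary of $\{\operatorname{Re}v>s,\ |v|<W\}$, for any $W\ge W_0:=\max_jw_j^2/s$. On $\Gamma$, each factor of $B$ has modulus at least its value at $s$. Hence $|F_0/B|\le\gamma$ on $\Gamma$. By the residue theorem,
$$\frac1{2\pi i}\oint_\Gamma\frac{F_0(v)}{B(v)}\frac{dv}{v-u}=\begin{cases}F_0(u)/B(u)-\Pi(u),&u\text{ inside }\Gamma,\\-\Pi(u),&u\text{ outside }\Gamma.\end{cases}\tag{8}$$

**Error.** For real $u\ge s+\eta$, take $W=W_0+2u$. The length of $\Gamma$ is then at most a constant times its distance from $u$. So (8) gives $|F_0(u)-f_0(u)|=O(\gamma|B(u)|)$, uniformly in $u$.

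Set $f=N^{-\delta u/2}f_0$. Then
$$|F-f|^2=O\big(\gamma^2N^{-\delta u-\tilde G(u)}\big)=O\big(N^{\vartheta+3\delta-\lambda G(u)}\big).$$
For $u>\lambda/\delta$, the last step uses $\delta u\ge\lambda\ge\lambda G(u)$.

**Total variation.** The function $f_0$ is real and rational, vanishes at infinity, and has poles only at the points $-w_j$. So it is the Laplace transform of an exponentially decaying real function $\sigma_0$.

On the line $\operatorname{Re}u=-1/\ell$, we have $|B|=O(1)$, because $B$ has $O(\ell)$ factors of modulus $1+O(1/\ell)$. On the same line, (8) with $W=W_0$ gives $|\Pi|=O(\gamma/(1+|u|))$. Plancherel's theorem yields $\|e^{t/\ell}\sigma_0\|_2=O(\gamma)$, and Cauchy–Schwarz yields $\|\sigma_0\|_1=O(\gamma\sqrt\ell)$. Take $\sigma$ to be $\sigma_0$ shifted to the right by $\delta\ell/2$. ∎

*Proof of Lemma 3.* For (1), take $s=R$ slightly below $x$, and $\lambda$ slightly above $1$. Then $\vartheta=\lambda(A-1+R)-R$ is close to $\sqrt{1-x^2}-1$, so $\vartheta<y-1$. For $u\ge x$, (3) gives
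$$\vartheta-\lambda G(u)=-\bar u-(\lambda-1)(\bar u-R)\le-\bar u-(\lambda-1)(x-R).$$
Apply Lemma 6 with $\eta$ small.

For (2), if $y>1$, take $f=F$. Otherwise choose $A<1/\sqrt2$ with $X(A)<x$ and $1+\theta(A)<y$. Take $\lambda=2$ and $s=\sqrt{1-2A^2}$. By (6) and (7), $\vartheta=\theta(A)$ and $s<x$. By (3),
$$\vartheta-2G(u)\le X(A)-2\bar u\qquad\text{for all }u>0.$$
Again apply Lemma 6 with $\eta$ small. ∎

### A.3 The Lower Bounds

We prove part 2 of Theorem 1. Suppose that, for arbitrarily large $n$, an estimator of rank $r\le N^y$ meets the mask bound and has error at most $\epsilon^2n^{1+\tau}$ on all admissible inputs.

For $u\in[0,\infty]$, put $z=e^{-u\ell/(2\beta)}$. Let $\mu_u$ be the law of a pair $(q,k)$ of uniform points of $\{\pm d^{-1/2}\}^d$ whose coordinate pairs are independent with correlation $z$. We write $\mathbb E_u$ for expectation over this pair and over all other randomness.

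With $\xi=(1-e^{-2\beta/d})/2$, the mean attention entry is
$$\bar F(u):=\mathbb E_uM(q,k)=(1-\xi+\xi z)^d .$$
This is an entire function of $u$, and $|\bar F(u)|\le\bar F(\operatorname{Re}u)$. For complex $|u|\le2$,
$$\log\bar F(u)=-u\ell/2+O(\ell^2/\beta+\ell\beta/d)=-u\ell/2+o(1).\tag{9}$$
Since $\bar F$ is decreasing on the real axis, $\bar F(u)^2=O(N^{-\bar u})$ for all $u\ge0$.

Fix any $x'\in(x,1)$, and put $\zeta=\exp(-\log^{4/3}n)$.

**Lemma 7.** *For each $u\in[x',\infty]$ there is a set $H_u$ of pairs, with $\mu_u(H_u)\ge1-\zeta$, such that the following hold.*

1. *Uniformly in $u$, both $\mathbb E_u[(L-M)^2\mathbf 1_{H_u}]$ and $\mathbb E_u[L^2\mathbf 1_{H_u}]$ are $O(N^{-\bar u})$.*
2. *At $u=x'$, the first of these is at most $(\epsilon^2+o(1))N^{-x'}$.*
3. *If the estimator is unbiased, then $\mathbb E_u[(\bar L-M)^2\mathbf 1_{H_u}]=O(N^{x-2\bar u})$ uniformly in $u$. Here $\bar L$ is the mean of $L$ over the features.*

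*Proof.* **A clustered input.** Split the tokens into $\lfloor n/g\rfloor$ clusters of size $g$, and make the remaining tokens singleton clusters. Give each cluster an independent uniform center in the cube. Let its tokens be independent $\sqrt z$-correlated copies of the center. Two distinct tokens in one cluster then have law $\mu_u$.

Put $\Delta=1/(\beta\log^{1/4}n)$. Call the input *typical* if all inner products of distinct tokens are within $\Delta$ of their means. By Hoeffding's inequality, this fails with probability at most $2n^2\exp(-\frac12\log^{3/2}n)$.

Since $\beta\Delta=o(1)$ and $\ell^2/\beta=o(1)$, a typical input has $M_{ij}^2\le(1+o(1))N^{-\bar u}$ for distinct tokens in one cluster. Across clusters, $M_{ij}^2\le e^{-\beta}$. As $\tau>0$, we can choose
$$g=(1-o(1))\,n^\tau N^{\bar u}\le n$$
so that every typical input is admissible. There are at least $ng/4$ ordered pairs within clusters. At $u=x'$ we have $g=o(n)$, and there are $(1-o(1))ng$ such pairs.

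**The mask.** Perform the same construction with $z+2\Delta$ in place of $z$. This changes $g$ by a factor $1+o(1)$. In a typical input, all pairs within clusters now have inner product at least $z+\Delta$. The mask bound and the monotonicity of $p$ give
$$p(z+\Delta)=O(n^\kappa/g)=O(N^{x-\bar u})=o(1).\tag{10}$$

**The error.** Return to the construction with parameter $z$, and fix two tokens in one cluster. Let $H_u$ be the set of their values given which the input is typical with probability at least $1-1/\ell$. Markov's inequality gives $\mu_u(H_u)\ge1-\zeta$. Pairs in $H_u$ satisfy $M^2=O(N^{-\bar u})$.

For a fixed typical input and a pair within a cluster, write $e_{ij}=\mathbb E(\hat M_{ij}-M_{ij})^2$ and $p=p(q_i^\top q_j)$. Independence of the mask and the features gives
$$(1-p)\,\mathbb E(L-M)^2\le e_{ij}.$$
If the estimator is unbiased, then $(1-p)(\bar L-M)=-\mathbb E[(\hat M_{ij}-M_{ij})\mathbf 1_{(i,j)\in\Omega}]$. By Cauchy–Schwarz,
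$$(1-p)^2(\bar L-M)^2\le p\,e_{ij}.$$

Sum these inequalities over the pairs within clusters, using (10) and $\sum e_{ij}\le\epsilon^2n^{1+\tau}$. Then multiply by the indicator that the input is typical and take expectations. By the definition of $H_u$, each pair contributes at least $1-o(1)$ times the corresponding expectation in the lemma. Dividing by the number of pairs proves the bounds on $L-M$ and $\bar L-M$. Finally, $L^2\le2(L-M)^2+2M^2$. ∎

The next lemma is the only place where the rank is used. It needs a truncation, because $L$ may be enormous on pairs that are always masked.

**Lemma 8.** *There is an entire function $f$ with $|f|^2=O(N^{y-1})$ on $\{\operatorname{Re}u\ge0\}$ such that, uniformly for real $u\ge x'$,*
$$f(u)-\bar F(u)=\mathbb E_u[(L-M)\mathbf 1_{H_u}]\pm n^{-\omega(1)}.\tag{11}$$

*Proof.* Let $J=\lceil\zeta^{-1/2}\rceil$. Draw independent uniform points $k_1,\dots,k_J$ of the cube, and put $\Sigma=J^{-1}\sum_l\psi(k_l)\psi(k_l)^\top$. Let $\Lambda(k)=\psi(k)^\top\Sigma^+\psi(k)$ if $\psi(k)$ lies in the range of $\Sigma$, and $\Lambda(k)=\infty$ otherwise. Define
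$$a(q)=\Sigma^{1/2}\phi(q)\,\mathbf 1[(q,k_l)\in H_\infty\text{ for all }l],\qquad b(k)=(\Sigma^+)^{1/2}\psi(k)\,\mathbf 1[\Lambda(k)\le J].$$
Then $a(q)^\top b(k)=L(q,k)$ unless one of the indicators vanishes. By Lemma 7,
$$\mathbb E\|a\|^2\le\mathbb E_\infty[L^2\mathbf 1_{H_\infty}]=O(1/N).$$
The first indicator vanishes with probability at most $J\zeta$.

Among the $J+1$ exchangeable vectors $\psi(k),\psi(k_1),\dots,\psi(k_J)$, the leverage score of $\psi(k)$ is $\Lambda/(J+\Lambda)$. Leverage scores sum to at most $r$, so this score has mean at most $r/J$. It follows that the second indicator vanishes with probability at most $2r/J$, and that $\mathbb E\|b\|^2\le2r$.

Using the Fourier expansion on the cube, set
$$f(u)=\mathbb E_u[a(q)^\top b(k)]=\sum_{T\subseteq[d]}z^{|T|}\,\mathbb E\big[\hat a(T)^\top\hat b(T)\big].$$
This is a polynomial in $z$, and $|z|\le1$ when $\operatorname{Re}u\ge0$. By Cauchy–Schwarz and Parseval's identity, $|f|^2\le\mathbb E\|a\|^2\,\mathbb E\|b\|^2=O(r/N)$ there.

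Since $\|b\|^2\le J$, two more applications of Cauchy–Schwarz give
$$\big|f(u)-\mathbb E_u[L\mathbf 1_{H_u}]\big|\le\sqrt{J\zeta\,\mathbb E\|a\|^2}+\sqrt{(J\zeta+2r/J)\,\mathbb E_u[L^2\mathbf 1_{H_u}]}=n^{-\omega(1)}.$$
Also $|\bar F(u)-\mathbb E_u[M\mathbf 1_{H_u}]|\le\zeta$. ∎

For the two unbiased classes we need a converse to Lemma 6.

**Lemma 9.** *Fix $A\in(0,1)$ and $s\in(0,R)$. Put $\lambda=1/G'(s)$ and $\vartheta=\lambda G(s)-s$. Every entire function $f$ that is bounded on the right half-plane satisfies*
$$\max\Big\{\sup_{\operatorname{Re}u\ge0}|f(u)|^2,\ \ \sup_{u\ge R}N^{\lambda G(u)}|f(u)-\bar F(u)|^2\Big\}\ge N^{\vartheta-o(1)}.$$

*Proof.* The domain $D$ is simply connected, and $G$ is symmetric about the real axis. So $G=\operatorname{Re}\mathcal G$ for a function $\mathcal G$ that is analytic on $D$ and real on $(0,R)$. Put
$$K(u)=N^{\lambda\mathcal G(u)/2}(1+u)^{-2},\qquad I=\int_{\operatorname{Re}u=s}\bar F(u)K(u)\,du .$$

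We first estimate $I$. At $u=s+it$, the integrand has modulus $O(N^{(\lambda G(s+it)-s)/2}|1+u|^{-2})$. By Lemma 5, for any fixed $t_0>0$, the range $|t|\ge t_0$ contributes at most $N^{\vartheta/2-\Omega(1)}$. Near $t=0$, (9) applies, and
$$\lambda\mathcal G(u)-u=\vartheta-\tfrac12\lambda G''(s)t^2+O(|t|^3),\qquad G''(s)>0.$$
Laplace's method therefore gives $|I|=\Theta(N^{\vartheta/2}/\sqrt\ell)$.

Now write $\bar F=f+(\bar F-f)$. For fixed $N$, both resulting integrands are analytic on $D$ and are $O(|u|^{-2})$ at infinity. Move the contour for $fK$ to the imaginary axis, where $G=0$. Collapse the contour for $(\bar F-f)K$ onto the two sides of $[R,\infty)$. The moduli of the integrands are continuous up to the boundary, so
$$|I|\le\pi\sup|f|+2\sup_{u\ge R}N^{\lambda G(u)/2}|f(u)-\bar F(u)| .$$
Comparing the two estimates proves the lemma. ∎

We now reach a contradiction in each class, using the function $f$ of Lemma 8.

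**All estimators.** Here $y<\sqrt{1-x^2}$. Take $A=y$, so that $R>x$, and choose $x'\in(x,R)$. By (11) and Lemma 7(1), $|f(u)|^2=O(N^{-\bar u})$ for $u\ge R$. The function
$$\log|f|^2-\ell\,(A-1-G)$$
is subharmonic and bounded above on $D$. It is at most a constant on the imaginary axis by Lemma 8, and on $[R,\infty)$ by (3). The maximum principle, in which the single boundary point $\infty$ may be ignored, gives
$$|f(x')|^2=O\big(N^{A-1-G(x')}\big)=o(N^{-x'}).$$
The last step uses the strict inequality in (3). But (9), (11) and Lemma 7(2) give $|f(x')|\ge(1-\epsilon-o(1))N^{-x'/2}$, a contradiction.

**Unbiased estimators.** Here $y<h_{\rm unb}(x)$. Choose $A<1/\sqrt2$ with $X(A)>x$ and $1+\theta(A)>y$. By (7), $R>x$, so we may take $x'=R$. Apply Lemma 9 with $s=\sqrt{1-2A^2}$, for which $\lambda=2$ and $\vartheta=\theta(A)$.

The first supremum is $O(N^{y-1})$, and $y-1<\vartheta$. By (3), (11) and Lemma 7(3), the second is $O(N^{x+2A-2})$. Since $x+2A-2<X(A)+2A-2=\vartheta$, this contradicts Lemma 9.

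**Unbiased features.** Here $y<1$. Choose $R=x'\in(x,1)$ and $0<s<\min(R,1-y)$. Then $\vartheta\ge-s>y-1$, so the first supremum in Lemma 9 is too small. The expectation in (11) vanishes, so the second supremum is $n^{-\omega(1)}$. This is again a contradiction. ∎

### A.4 Proof of Theorem 4

We use two known results.

- **Kernel density estimation [6].** All row sums of the Gaussian kernel matrix of $n$ points in $\mathbb R^d$ can be estimated within a factor $1\pm\varepsilon$, with high probability, in time $O(dn^{1.2}/\varepsilon^2)$.
- **Euclidean LSH [5].** For any choice of distance scale, concatenating Andoni–Indyk hashes gives a hash that is computable in time $dN^{o(1)}$. Two points at squared distance $u$ in that scale collide with probability $N^{-u\pm o(1)}$ if $u\le1$, and with probability at most $N^{-1+o(1)}$ if $u\ge1$.

**Grouping the rows.** Let $\eta$ be small relative to $\delta$. The numbers $\|M_i\|_2^2\in[1,n]$ are the row sums at inverse temperature $2\beta$. After estimating them, split the rows into $O(1/\eta)$ groups, indexed by multiples $\tau\ge0$ of $\eta$, such that
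$$n^\tau\le\|M_i\|_2^2\le4n^{\tau+\eta}.$$
We treat each group separately and add the ranks.

**Approximation.** If $\tau\ge\kappa$, use $\sqrt n$ ordinary random Fourier features. By Hoeffding's inequality, every entry then has error $O(n^{-1/4}\sqrt{\log n})$ with high probability, which suffices.

If $\tau<\kappa$, run steps 1 and 2 of Section 4.2 with $N=n^{1-\tau}$, $x=(\kappa-\tau)/(1-\tau)$ and $y=\sqrt{1-x^2}+\eta$. By (1) and Hoeffding's inequality, there is $c'>0$ such that, with high probability, all entries in the group satisfy
$$|\hat M_{ij}-M_{ij}|\le n^{-c'}(M_{ij}+N^{-1/2}).\tag{12}$$
Hence $\|\hat M_i-M_i\|_2\le2n^{-c'}\|M_i\|_2$. Each row has at most $N^x\|M_i\|_2^2\le4n^{\kappa+\eta}$ masked entries. The rank exponent is at most
$$\sqrt{(1-\tau)^2-(\kappa-\tau)^2}+\eta\le\sqrt{1-\kappa^2}+\eta=\kappa+\eta .$$

**Running time.** With high probability, $N^{x+o(1)}=n^{\kappa-\tau+o(1)}$ hash tables find every pair of depth below $x$. In each table, the expected number of collisions of row $i$ is at most
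$$n^{o(1)}(\|M_i\|_2^2+n/N)\le n^{\tau+\eta+o(1)}.$$
So finding the mask and computing the features take expected time $dn^{1+\kappa+\eta+o(1)}$. Markov's inequality gives the stated time bound with probability $1-o(1)$. Finally, estimate the row sums of $M$ within a factor $1\pm n^{-0.1}$, and divide the rows of both parts by these estimates.

**The $\ell_1$ guarantee.** Group the rows by $\|M_i\|_1$ instead. Groups with $\tau\ge\kappa$ are handled as before. For $\tau<\kappa$, take $N=n^{2(1-\tau)}$, with the same formulas for $x$ and $y$. Summing (12) over $j$ gives $\|\hat M_i-M_i\|_1\le2n^{-c'}\|M_i\|_1$.

Each row has at most $N^{x/2}\|M_i\|_1\le4n^{\kappa+\eta}$ masked entries. They are found as before, with $\sqrt N$ in place of $N$ in the hash. The rank exponent is at most $2\sqrt{1-\kappa^2}+2\eta$, which equals $\kappa+2\eta$ for $\kappa=2/\sqrt5$. ∎
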